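# On the Price of a Production in the Inference of Stochastic Grammars

Claude

*Autonomous unpublished manuscript*

A grammar may be chosen for $n$ independently drawn strings by maximizing the log likelihood minus a price for each production. The least price at which this rule identifies the source is found, to first order, for every stochastic regular source whose language has exponential growth. The candidates are all stochastic regular grammars, ambiguous or not, of any size. The critical price is the logarithm of the number of distinct strings observed. At higher prices which are $o(n)$, the productions of a smallest correct grammar are eventually found with probability one. At lower prices, the best grammars are nearly as large as a list of the distinct strings. It follows that the criterion of Van der Mude and Walker fails to identify any such source with rational probabilities, and that the price $\frac12\ln n$ fails for some very small sources. For binary context-free grammars, and sources whose string lengths have an exponential tail, any fixed factor above two times the same logarithm suffices for languages of exponential growth, and the constant two cannot be lowered.

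## 1. INTRODUCTION

Any method which weighs the simplicity of a theory against its fit to the data must set a rate of exchange between the two. Van der Mude and Walker (1978) set this rate for stochastic regular grammars at one bit of likelihood for each unit of complexity, their complexity being a weighted count of productions. They show how to find a best grammar under this rule, and they prove that it may have to be ambiguous. They note that the corresponding prior is not normalized, and they support it on intuitive grounds. The purpose of the search, however, is to recover the system which produced the data. So it is natural to ask which rates of exchange achieve this.

Horning (1969) showed that a Bayesian rule succeeds in the limit when the candidates form a countable family with a normalized prior. Barron and Cover (1991) proved a general theorem of this kind. These results do not cover a fixed price per production, or production probabilities which range over the real numbers. Identification by other procedures has been studied by Angluin (1988), by Denis and Esposito (2004) for probabilistic automata, and by Clark and Fijalkow (2020) for anchored context-free grammars. Li *et al.* (2026) study the effect of regularization on sequential prediction by minimum description length.

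In statistics the usual price is $\frac12\ln n$ per parameter, that of the Bayesian information criterion, or BIC (Schwarz, 1978). With no prior bound on the size of the model, BIC identifies the order of a Markov chain (Csiszár and Shields, 2000) and a finite context tree (Garivier, 2006). Gassiat and Boucheron (2003) identify the order of a hidden Markov model from one long sequence, using a heavier penalty.

Two lines of work are closest to ours. Gassiat and van Handel (2013) prove an iterated logarithm bound on likelihood ratios, uniformly in the model order, under a local bracketing entropy condition which they verify for location mixtures. Birgé and Massart (2007) show, for Gaussian models, that there is a minimal penalty below which very large models are selected. A related failure of BIC in regression with many covariates is discussed by Chen and Chen (2008).

In this paper we determine the minimal price for stochastic regular grammars. Let $P$ be the distribution of the source, and let $\theta$ be the infimum of the numbers $s>0$ for which $\sum_x P(x)^s$ converges. This exponent is positive exactly when the language has exponential growth. A sample of $n$ independent strings then contains $n^{\theta+o(1)}$ distinct ones, and we prove that the critical price is $\theta\ln n$. Thus every constant price fails, while $\frac12\ln n$ per production succeeds if $\theta<\frac12$ and fails if $\theta>\frac12$. Since $\theta\ln n$ can be read from the sample, the result gives a rule which needs no knowledge of the source.

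The same threshold holds for linear grammars. For binary context-free grammars, when the string lengths have an exponential tail, the threshold lies between $\theta\ln n$ and $2\theta\ln n$. It equals the latter for regular sources, and for sources in which every recursive nonterminal derives two copies of itself.

The proof separates two ways in which a grammar can fit noise. Adjusting the probabilities of $m$ given productions improves the log likelihood over that of the source by only $O(m\ln\ln n)$. This bound needs no identifiability and no lower bound on the probabilities. It also shows that BIC, applied to grammars in which all productions are allowed, finds the least number of nonterminals without a prior bound. On the other hand, choosing *which* $m$ regular productions to use can gain about $m\ln m$, and this remains possible until $m$ is nearly the number of distinct strings.

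Section 2 gives the definitions and states the problem. Section 3 bounds what a grammar can gain, and derives a sufficient price. Section 4 constructs grammars which attain the bound, and gives examples. Section 5 lists some questions which remain.

## 2. NOTATION AND DEFINITIONS

Logarithms are natural. The terminal alphabet $V_T$ is fixed and finite. Nonterminals are taken from $A_1,A_2,\dots$, and $A_1$ is the start symbol.

DEFINITION. We consider three *classes* of productions.

- The *regular* class allows $A\to a$ and $A\to aB$.
- The *linear* class allows these and also $A\to Ba$.
- The *binary* class allows $A\to a$ and $A\to XY$, where each of $X,Y$ is a terminal or a nonterminal.

One class is fixed throughout. We put $r=1$ for the first two classes and $r=2$ for the third.

DEFINITION. A *shape* is a finite set $S$ of productions of the class such that $A_1$, and every nonterminal occurring in $S$, is the left side of some production in $S$. A *grammar* $G$ is a shape with positive real probabilities which sum to one for each left side. We say that $G$ is *on* $S$ if all its productions belong to $S$.

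The probability of a derivation tree is the product of the probabilities of the productions used in it. The sum over all trees with root $A_1$ and yield $x$ is $P(x\mid G)$. These numbers may total less than one. Note that a tree for $x$ uses fewer than $2|x|$ productions, and that no two of its nonterminal nodes cover the same interval of $x$.

DEFINITION. We write $|G|$ for the number of productions of $G$. If the probabilities are rational, the *index* of a nonterminal is the least common denominator of the probabilities of its productions. The *complexity* $C(G)$ of Van der Mude and Walker is the sum of the indices. Thus $C(G)\ge|G|$.

The *size* $\sigma(G)$ means either $|G|$ throughout or $C(G)$ throughout. In the second case all grammars, including the source, have rational probabilities. Our results hold for both choices.

DEFINITION. A *source* is a grammar $G_0$, all of whose nonterminals are reachable from $A_1$, such that $P(x)=P(x\mid G_0)$ is a probability distribution and, for some $K,c>0$ and all $\ell$,

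$$\sum_{|x|\ge \ell}P(x)\le Ke^{-c\ell}. \tag{1}$$

A grammar $G$ *generates* $P$ if $P(x\mid G)=P(x)$ for all $x$.

Condition (1) holds for every regular or linear grammar which terminates with probability one. It also holds for every binary grammar which does so with finite expected string length, since its derivations form a subcritical branching process.

DEFINITION. Put $Z_s=\sum_xP(x)^s$. The *exponent* of the source is

$$\theta=\inf\{s>0: Z_s<\infty\}.$$

The language has *exponential growth* if, for some $c>0$, it contains at least $e^{c\ell}$ strings of length $\ell$ for infinitely many $\ell$. Note that for $s>\theta$ and $R>0$,

$$\#\{x:P(x)\ge 1/R\}\le Z_sR^s. \tag{2}$$

DEFINITION. Let $X_1,X_2,\dots$ be drawn independently from $P$. Let $T_n$ be the number of distinct strings among the first $n$, and let $\hat P_n$ be their empirical distribution. The *gain* of $G$ is

$$g_n(G)=\sum_{i=1}^n\ln\frac{P(X_i\mid G)}{P(X_i)}.$$

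With $\mathrm{KL}$ denoting relative entropy, put $\Gamma_n=n\,\mathrm{KL}(\hat P_n\|P)$. Then

$$g_n(G)=\Gamma_n-n\,\mathrm{KL}\big(\hat P_n\,\|\,P(\cdot\mid G)\big)\le\Gamma_n. \tag{3}$$

The number $\Gamma_n$ is the gain of the *tree grammar*, which lists the observed strings with their frequencies. The inequality in (3) is Theorem 1 of Van der Mude and Walker.

DEFINITION. A *best grammar at price* $\lambda_n>0$ is one which maximizes

$$g_n(G)-\lambda_n\sigma(G)$$

over all grammars of the class. The price may depend on the data. The maximizers can be determined without knowing $P$, which contributes only an additive constant. They exist by (3) and compactness.

DEFINITION. A sequence of prices *identifies the source* if the following two conditions hold.

1. The distributions of the best grammars tend to $P$ in total variation.
2. For all large $n$, each best grammar has the same productions, up to renaming, as some grammar of least size which generates $P$.

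When $\sigma=C$ we require, in addition, that each best grammar eventually be such a grammar, probabilities included.

Our problem is to find which prices identify the source with probability one.

*Remark.* The free inference problem of Van der Mude and Walker is the case of the regular class with $\sigma=C$ and $\lambda_n=\ln2$. Their *search limit* for $G_0$, an upper bound on the complexity of a best grammar, is $C(G_0)+\lfloor\Gamma_n/\ln2\rfloor$.

## 3. RESULTS ABOUT THE GAIN OF A GRAMMAR

We begin with an example of the exponent.

EXAMPLE 1. The last grammar which Van der Mude and Walker report for their Data Set 5 has the productions

$$A_1\to aA_2\mid b\mid bA_1,\qquad A_2\to a\mid aA_1\mid bA_2,$$

each with probability $1/3$. It gives probability $3^{-\ell}$ to each of the $2^{\ell-1}$ strings of length $\ell$ with an even number of $a$'s. So $Z_s=\sum_{\ell\ge1}2^{\ell-1}3^{-s\ell}$, and $\theta=\ln2/\ln3\approx0.631$. ∎

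The exponent limits both the number of distinct strings and the gain of the tree grammar. Estimates of the first kind go back to Karlin (1967).

LEMMA 1. (i) *We have $\theta<1$. Also $\theta>0$ if and only if the language has exponential growth.*

(ii) *There is a constant $K$ such that, with probability one, for all large $n$,*

$$\max_{i\le n}|X_i|\le K\ln n,\qquad T_n\le n^{\theta+o(1)},\qquad \Gamma_n\le KT_n\ln n.$$

*In particular $\Gamma_n=o(n)$.*

*Proof.* (i) Suppose the language has $a_\ell\le|V_T|^\ell$ strings of length $\ell$. For $0<s<1$, Hölder's inequality and (1) show that they contribute at most $a_\ell^{1-s}(Ke^{-c\ell})^s$ to $Z_s$. This is summable when $s$ is near 1. It is summable for every such $s$ if the growth is not exponential. Conversely, each of these strings has probability at least $p^{2\ell}$, where $p$ is the least production probability. So exponential growth makes $Z_s$ infinite for small $s$.

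(ii) The bound on the lengths follows from (1) and the Borel–Cantelli lemma.

Fix $\theta<s<1$. By (2), at most $Z_sn^s$ strings have probability at least $1/n$. The others have total probability at most $Z_sn^{s-1}$. By Chernoff's bound they are drawn at most $6Z_sn^s$ times, except on events whose probabilities are summable in $n$. So eventually $T_n\le7Z_sn^s$. Now let $s$ decrease to $\theta$ along a sequence.

The probability that $\hat P_n$ equals a given empirical distribution $Q$ is $e^{-n\mathrm{KL}(Q\|P)}$ times the probability of the same event under sampling from $Q$. Hence it is at most $e^{-n\mathrm{KL}(Q\|P)}$. For some constant $K'$, at most $n^{K'T}$ empirical distributions are supported on $T$ strings which obey the length bound. So the probability that the length bound holds and $\Gamma_n>(K'+2)T_n\ln n$ is at most $\sum_{T\ge1}n^{-2T}$. This is summable over $n\ge2$. ∎

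Next we bound the number of well-separated distributions which a shape can provide near a given point. The bound must not depend on the number of strings, and its logarithm must have no term of order $m\ln m$.

We use the following theorem of Warren (1968). If $k\ge m$, then $k$ real polynomials of degree at most $D$ in $m$ variables take at most $(4eDk/m)^m$ sign vectors in $\{-1,1\}^k$. The sampling argument below is that of Dudley (1978). For other covering bounds on polynomial images, see Zhang and Kileel (2023).

LEMMA 2. *Let $f$ be a polynomial map of degree at most $D$, where $D\ge1$, from $\mathbb R^m$ to a Euclidean space. Let $0<\eta\le1$. If $J$ points of the image of $f$ lie in a ball of radius $R$ and have mutual distances at least $\eta R$, then*

$$J\le(170D/\eta)^{2m}.$$

*Proof.* We may assume that the ball is the unit ball about the origin, and that $\ln J\ge m$. Consider the affine function $y\mapsto\langle\gamma,(y,1)\rangle$, where $\gamma$ is a standard Gaussian vector. It has opposite signs at two of the points, $y$ and $y'$, with probability $\phi/\pi$, where $\phi$ is the angle between $(y,1)$ and $(y',1)$.

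These two vectors have length at most $\sqrt2$, and they span a parallelogram of area at least $|y-y'|\ge\eta$. So $\phi\ge\sin\phi\ge\eta/2$, and the probability is at least $\eta/7$.

Take $k=\lceil14\eta^{-1}\ln J\rceil$ independent functions of this kind. Then $m\le k\le15\eta^{-1}\ln J$. The probability that some pair of points is separated by none of them is at most $\frac12J^2e^{-k\eta/7}\le\frac12$. Hence there are $k$ affine functions which vanish at none of the points and give them distinct sign vectors.

Compose these functions with $f$ and apply Warren's theorem. With $v=J^{1/m}$, we obtain

$$v\le60eD\eta^{-1}\ln v\le170D\eta^{-1}\sqrt v.\qquad∎$$

We shall also use Ville's inequality, in the following form. If $V_1,V_2,\dots$ are independent and nonnegative, with means at most one, then

$$\Pr\Big(\sum_{i\le n}\ln V_i\ge y\ \text{ for some } n\Big)\le e^{-y}. \tag{4}$$

We can now show that fitting the probabilities is worth very little. Two devices in the proof, mixing a candidate with the true distribution and grouping candidates by their distance from it, are standard (see van de Geer, 2000).

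THEOREM 1. *Let positive weights $\pi(S)$, with sum at most one, be assigned to a family of shapes. With probability one, for all large $n$, for every $S$ in the family and every grammar $G$ on $S$,*

$$g_n(G)\le\Big(1+\frac3{\ln n}\Big)\ln\frac1{\pi(S)}+22\,|S|\ln\ln n.$$

*Proof.* Let $N$ be a power of two. We treat all $n$ with $N/2<n\le N$ together. With $K$ as in Lemma 1, put

$$L=\ln N,\qquad \varepsilon=1/L,\qquad\eta=\varepsilon^4,\qquad\ell=\lceil KL\rceil.$$

Whenever we take $N$ large, the required size is independent of $S$. By Lemma 1, with probability one, for all large $N$ the strings $X_1,\dots,X_N$ have length at most $\ell$, and $\Gamma_n\le n$. The latter fact and (3) dispose of shapes with more than $N$ productions.

Fix $S$ with $m=|S|\le N$, and put $\Lambda=\ln(1/\pi(S))$. A grammar on $S$ is described by a vector $p$ of $m$ probabilities, some possibly zero. Nonterminals which it does not use may be given arbitrary probabilities.

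**1. Truncation and rounding.** Let $\Omega$ consist of the strings of length at most $\ell$ and one further point $*$, which stands for every other outcome. Regard $P$ as a distribution on $\Omega$, and let $Y_i\in\Omega$ be the image of $X_i$.

Let $Q_p$ be the distribution on $\Omega$ given by $p$. The outcome is determined by the first $2\ell$ steps of a leftmost derivation. So each $Q_p(y)$, including $Q_p(*)$, is a polynomial in $p$ of degree at most $2\ell$ with nonnegative coefficients.

Call $p$ a *grid point* if its entries are positive multiples of $N^{-3}$. There are at most $N^{3m}$ grid points. Given any $p$, replace each $p_j$ by $(\lfloor(N^3-N)p_j\rfloor+1)/N^3$. The new sum for each left side is at most one, and we add any deficit to one entry. This gives a grid point $p'\ge(1-N^{-2})p$.

When the sample strings have length at most $\ell$, passing to $p'$ multiplies the likelihood by at least $(1-N^{-2})^{2\ell N}\ge1/e$. So at a cost of 1 in the bound we need consider only grid points.

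Put $F_p=(1-\varepsilon)Q_p+\varepsilon P$. Then $P\le F_p/\varepsilon$. By concavity, wherever $P>0$,

$$(1-\varepsilon)\ln(Q_p/P)\le\ln(F_p/P). \tag{5}$$

The distributions $F_p$ at grid points have a common support. Sums below are over this support.

**2. Choice of centers.** Put two grid points in the same *box* if the integers $\lfloor2\ell\eta^{-1}\ln(1/p_j)\rfloor$ agree for all $j$. There are at most $(1+6\ell L/\eta)^m$ boxes. Since our polynomials have nonnegative coefficients, any $p,p'$ in one box satisfy

$$|\ln(F_p/F_{p'})|\le\eta \tag{6}$$

at every point of the support.

In each box fix a member $p^\circ$, and use the Euclidean norm $\|f\|^2=\sum f^2/F_{p^\circ}$. By (6), replacing $p^\circ$ by another member changes squared norms by a factor of at most two. In particular $\|F_p-P\|^2\le2\sum P^2/F_p\le2/\varepsilon$.

Divide the box into *shells*, according to the least $R\in\{1/N,2/N,4/N,\dots\}$ for which $\|F_p-P\|\le R$. There are at most $4L$ shells. In each shell choose a maximal set of points whose distributions $F_p$ have mutual distances at least $\eta R$. Call these points *centers*. By Lemma 2, the total number of centers is at most

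$$4L\,(1+6\ell L/\eta)^m\,(340\ell/\eta)^{2m}\le L^{18m}$$

for large $N$.

Each grid point $p$ has a center $c$ in its own shell with $\|F_p-F_c\|\le\eta R$. Put

$$\chi_c^2=\sum\frac{(P-F_c)^2}{F_c},\qquad\xi_c=\chi_c^2+N^{-2}.$$

Since $R\le\max(2\|F_c-P\|,1/N)$, we have $R^2\le8\xi_c$. Therefore

$$\sum\frac{(F_p-F_c)^2}{F_c}\le16\eta^2\xi_c. \tag{7}$$

**3. The gain of a center.** For $a,b\ge0$ and $\varepsilon\le\frac12$, the inequality of the means gives

$$a^\varepsilon b^{1-\varepsilon}\le2\varepsilon\sqrt{ab}+(1-2\varepsilon)b=\varepsilon a+(1-\varepsilon)b-\varepsilon(\sqrt a-\sqrt b)^2.$$

Also $\chi_c^2\le(4/\varepsilon)\sum(\sqrt P-\sqrt{F_c})^2$, because $P\le F_c/\varepsilon$. Writing $\mathbb E$ for expectation under $P$, we get

$$\mathbb E\,(F_c/P)^{1-\varepsilon}\le\exp(-\varepsilon^2\chi_c^2/4).$$

Apply (4) to each center. Except with probability $\pi(S)/L^2$, every center satisfies, for all $n$,

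$$(1-\varepsilon)\sum_{i\le n}\ln\frac{F_c(Y_i)}{P(Y_i)}\le\Lambda+20m\ln L-\frac{n\varepsilon^2\chi_c^2}4. \tag{8}$$

**4. The gain of a grid point over its center.** Put $f=\ln(F_p/F_c)$. Both distributions have total mass one. So by $\ln x\le x-1$, the Cauchy–Schwarz inequality and (7),

$$\mathbb Ef\le\sum\frac{P\,(F_p-F_c)}{F_c}=\sum\frac{(P-F_c)(F_p-F_c)}{F_c}\le4\eta\xi_c.$$

By (6) we have $|f|\le\eta$, and hence $|f|\le2|F_p-F_c|/F_c$. Together with $P\le F_c/\varepsilon$ and (7), this gives $\mathbb Ef^2\le64\eta^2\xi_c/\varepsilon$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\,e^{f/\eta}\le\exp(68\xi_c/\varepsilon).$$

Apply (4) to each grid point, with $y=\Lambda+4mL$. Except with probability $\pi(S)/N$, every grid point satisfies, for all $n$,

$$\sum_{i\le n}\ln\frac{F_p(Y_i)}{F_c(Y_i)}\le\varepsilon^4(\Lambda+4mL)+68\varepsilon^3n\xi_c. \tag{9}$$

**5. Conclusion.** Summed over $S$, the exceptional probabilities total at most $L^{-2}+N^{-1}$. This is summable over the powers of two. So with probability one, (8) and (9) hold for all the shapes under consideration once $N$ is large.

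Divide (8) by $1-\varepsilon$ and add (9). When $\varepsilon\le1/272$, the terms in $\chi_c^2$ have a nonpositive sum. Thus for $n\le N$,

$$\sum_{i\le n}\ln\frac{F_p(Y_i)}{P(Y_i)}\le\frac{\Lambda+20m\ln L}{1-\varepsilon}+\varepsilon^4\Lambda+2m.$$

By (5) and the rounding in step 1, $g_n(G)\le(1+3\varepsilon)\Lambda+21m\ln L$ for large $N$. Since $N/2<n\le N$, the theorem follows. ∎

Counting the shapes now gives a bound on the gain per production.

COROLLARY 1. *With probability one, for all large $n$, every grammar $G$ with at most $m$ productions satisfies both*

$$g_n(G)\le m\,(r\ln m+23\ln\ln n) \tag{10}$$

*and*

$$g_n(G)\le m\,(r\ln T_n+26\ln\ln n). \tag{11}$$

*Proof.* Both bounds increase with $m$, so we may suppose that $|G|=m$. After renaming, $G$ uses only $A_1,\dots,A_m$. There are at most $cm^{r+1}$ productions on these symbols, where $c$ depends only on $V_T$. Hence at most $(ecm^r)^m$ shapes consist of $m$ of them. Give each such shape the weight $(2ecm^r)^{-m}$.

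For $m\le n$, Theorem 1 gives $g_n(G)\le rm\ln m+O(m)+22m\ln\ln n$, which implies (10). For $m>n$, use $g_n(G)\le\Gamma_n\le n$.

If $m\le KT_n\ln n$, then (10) implies (11), since $r\le2$. Otherwise $g_n(G)\le\Gamma_n\le m$, by Lemma 1. ∎

The next lemma will exclude grammars which are too small.

LEMMA 3. *With probability one, the following holds for every sequence of grammars $G_n$ with $g_n(G_n)\ge-o(n)$. The distributions $P(\cdot\mid G_n)$ tend to $P$ in total variation. If infinitely many of the $G_n$ are on one shape $S$, then some grammar on $S$ generates $P$.*

*Proof.* By (3) and Lemma 1, both $\mathrm{KL}(\hat P_n\|P)$ and $\mathrm{KL}(\hat P_n\|P(\cdot\mid G_n))$ tend to zero. Put any missing mass of $G_n$ on an extra point. Pinsker's inequality then gives the first assertion.

For the second, take a limit point of the probability vectors on $S$. Each $P(x\mid G)$ is a polynomial in this vector, so the limit generates $P$. Delete the productions whose limiting probability is zero. ∎

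THEOREM 2. *For every source, with probability one, every sequence of prices such that*

$$\frac{\lambda_n-r\ln T_n}{\ln\ln n}\to\infty\qquad\text{and}\qquad\frac{\lambda_n}n\to0$$

*identifies the source. One such sequence is $\lambda_n=r\ln T_n+(\ln\ln n)^2$.*

*Proof.* Let $\sigma_0$ be the least size of a grammar which generates $P$. Such a grammar has gain zero. So a best grammar $G$, of size $m$, satisfies

$$g_n(G)\ge\lambda_n(m-\sigma_0). \tag{12}$$

Write $\lambda_n=r\ln T_n+a_n\ln\ln n$, where $a_n\to\infty$. Suppose that $n$ is large and $m>\sigma_0$. There are two cases.

1. $m\le\ln n$. By (10), $g_n(G)\le25m\ln\ln n$. The right side of (12) is at least $a_nm\ln\ln n/(\sigma_0+1)$, which is a contradiction.

2. $m>\ln n$. Since $T_n\le n$, the right side of (12) is at least
$$m\lambda_n\Big(1-\frac{\sigma_0}{\ln n}\Big)\ge m\Big(r\ln T_n-r\sigma_0+\tfrac12a_n\ln\ln n\Big).$$
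This contradicts (11).

So the best grammars eventually have size at most $\sigma_0$. By (12), Lemma 3 applies to them, and their distributions tend to $P$.

Suppose $\sigma(G)=|G|$. Up to renaming, there are finitely many shapes with at most $\sigma_0$ productions. So for large $n$, only those shapes occur which occur infinitely often. By Lemma 3 there is a grammar generating $P$ on each of them. By the minimality of $\sigma_0$, that grammar has size $\sigma_0$ and uses the whole shape.

Suppose $\sigma(G)=C(G)$. Up to renaming, there are finitely many grammars of size at most $\sigma_0$. Any which is best infinitely often must generate $P$, and so has size $\sigma_0$. ∎

If only the number of nonterminals is wanted, a much lower price is enough.

COROLLARY 2. *Let $S_k$ consist of all productions of the class on $A_1,\dots,A_k$, and let $d_k=|S_k|-k$ be its number of free parameters. Let $\hat k_n$ maximize, over all $k\ge1$,*

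$$\max_{G\text{ on }S_k}g_n(G)-\lambda_nd_k.$$

*If $\lambda_n/\ln\ln n\to\infty$ and $\lambda_n/n\to0$, then with probability one $\hat k_n$ is eventually the least number $k_0$ of nonterminals in a grammar generating $P$. In particular, this holds for BIC.*

*Proof.* Apply Theorem 1 with $\pi(S_k)=2^{-k}$. Since $|S_k|\ge2k$, eventually every grammar on every $S_k$ has gain at most $46d_k\ln\ln n$. For $k>k_0$ we have $d_k-d_{k_0}\ge d_k/(d_{k_0}+1)$, so $k_0$ is eventually preferred to all such $k$. The chosen grammar has gain at least $-\lambda_nd_{k_0}$. So Lemma 3 shows that no $k<k_0$ is chosen infinitely often. ∎

## 4. A GRAMMAR CONSTRUCTION

We now construct grammars which attain the bound (10) to first order. Listing a rare string takes about $\ln n$ productions, which is too expensive. Instead we prepare many nonterminals, each of which generates a short list of string fragments. We then look for combinations of these nonterminals whose lists happen to fit together into several rare strings of the sample. One production joining such a combination accounts for all of those strings, and each list is reused often enough that its cost becomes negligible. The lists are chosen at random, as in the coding arguments of information theory.

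DEFINITION. A source is *fully expansive* if every nonterminal $A$ with a derivation $A\overset{+}{\Rightarrow}uAv$ also derives a sentential form containing $A$ twice. We put $q=2$ if the class is binary and the source is either regular or fully expansive. In all other cases we put $q=1$. Thus $q=r$ for every source in the regular and linear classes.

*Notation.* For terminal strings $u,v$, let $o_A(u,v)$ be the total probability of the partial derivation trees of $G_0$ with root $A$ and frontier $uAv$.

A nonterminal node is determined by the interval which it covers. So when partial trees with prescribed frontiers are substituted into one another, different choices give different trees. The product of their total probabilities is therefore a lower bound on the probability of the resulting frontier.

First we show that the exponent can be approached by iterating at a single nonterminal.

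LEMMA 4. *Let $0<s<\theta$. There are a nonterminal $A$, a number $0<\omega<1$, and a finite set $W$ of pairs $(u,v)$, all with the same $|u|$ and the same $|v|$, such that $|W|\ge\omega^{-s}$ and $o_A(u,v)\ge\omega$ for each pair in $W$.*

*Proof.* Fix $s<s_1<\theta$. We claim that $\sum_{u,v}o_A(u,v)^{s_1}$ diverges for some $A$. Suppose it converges for all $A$.

For a set $V$ of nonterminals, let $P_B^V(x)$ be the total probability of the trees with root $B$ and yield $x$ whose nonterminal labels lie in $V$. We show by induction on $|V|$ that $\sum_xP_B^V(x)^{s_1}$ is finite. The sum is zero if $B\notin V$. Otherwise, cut each tree at a node labeled $B$ which has no other such node below it. The tree splits into a partial tree with frontier $uBv$, one production, and at most two trees with labels in $V-\{B\}$.

Since $s_1<1$, we have $(\sum a_i)^{s_1}\le\sum a_i^{s_1}$. So our sum is at most $\sum_{u,v}o_B(u,v)^{s_1}$ times a finite sum of products of sums covered by the induction hypothesis. This completes the induction. Taking $V$ to contain all the nonterminals gives $Z_{s_1}<\infty$, a contradiction.

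Take $A$ as in the claim. Embedding $uAv$ in a fixed complete derivation and using (1), we find $o_A(u,v)\le K'e^{-c|uv|}$ for some constant $K'$. So the pairs with $e^{-j}<o_A(u,v)\le e^{1-j}$ fall into $O(j^2)$ finite groups according to $(|u|,|v|)$. If, for all large $j$, each group had fewer than $e^{js}$ members, then the series in the claim would converge. Hence for some $j\ge1$ there is a group $W$ with at least $e^{js}$ members. Put $\omega=e^{-j}$. ∎

From $W$ we obtain a large set of strings made of $q+1$ parts which can be varied independently.

LEMMA 5. *Let $A,\omega,W$ be as in Lemma 4. There is a constant $c>0$ with the following property. For each $\ell\ge1$ one can assign strings $\alpha(w),\alpha'(w),\beta_1(w),\dots,\beta_q(w)$ to the elements $w$ of $U=W^\ell$ so that:*

(i) *The strings*
$$z(w_0,\dots,w_q)=\alpha(w_0)\,\beta_1(w_1)\cdots\beta_q(w_q)\,\alpha'(w_0)$$
*are distinct for distinct elements of $U^{q+1}$. Each is derived from $A$ with probability at least $c\,\omega^{(q+1)\ell}$.*

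(ii) *The lengths of $\alpha(w)\alpha'(w)$ and of each $\beta_k(w)$ are at least $\ell$ and are $O(\ell)$. If the source is regular, $\alpha'(w)$ is empty.*

(iii) *If $q=1$, the strings $\beta_1(w)$ have a common first letter or a common last letter. If the source is regular, they have a common first letter.*

*Proof.* Since $|W|>1$, the string $uv$ is nonempty for $(u,v)\in W$. If the source is regular, every $v$ is empty. For $w=((u_1,v_1),\dots,(u_\ell,v_\ell))$, put

$$\alpha(w)=u_1\cdots u_\ell,\qquad\alpha'(w)=v_\ell\cdots v_1.$$

Then $o_A(\alpha(w),\alpha'(w))\ge\omega^\ell$. Fix a terminal string $y$ derivable from $A$, and put $y(w)=\alpha(w)\,y\,\alpha'(w)$. There are three cases.

1. $q=1$. Fix $(u,v)\in W$, and put $\beta_1(w)=u\,y(w)\,v$.
2. $q=2$ and the source is regular. Put $\beta_1(w)=\alpha(w)$ and $\beta_2(w)=y(w)$.
3. $q=2$ and the source is fully expansive. Fix terminal strings with $A\overset*\Rightarrow z_0Az_1Az_2$. Put $\beta_1(w)=z_0\,y(w)\,z_1$ and $\beta_2(w)=y(w)\,z_2$.

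In each case the lengths of all the parts are fixed by $\ell$, so $w_0,\dots,w_q$ can be read from the string. The string is obtained by substituting into one another $q+1$ pieces of probability at least $\omega^\ell$ and at most three fixed pieces. This proves (i). Properties (ii) and (iii) are immediate. ∎

THEOREM 3. *Let $0<\mu<\theta$ and $a>0$. With probability one, for all large $n$ there is a grammar $G_n$ of the class such that*

$$n^\mu\le\sigma(G_n)\le n^{\mu+o(1)}\qquad\text{and}\qquad g_n(G_n)\ge(q\mu-a)\,\sigma(G_n)\ln n.$$

*Proof.* **1. Parameters.** For a large integer $t$, put

$$\zeta=t^{-2},\qquad\kappa=q\mu/t-2\zeta.$$

Fix $t$ so large that

$$3/t<a,\qquad2\zeta<\kappa<\theta/3,\qquad\mu+\kappa+4/t<\theta.$$

Next fix $s<\theta<s'$ so close to $\theta$ that

$$s>3\kappa,\qquad s>\mu+\kappa+4/t,\qquad s'(1+\kappa-\zeta)<s(1+\kappa). \tag{13}$$

Take $A,\omega,W$ from Lemma 4 for this $s$. The nonterminal $A$ is reachable and recursive. So we can fix a partial derivation tree with root $A_1$ and frontier $x_0Ax_1$, where $x_0,x_1$ are terminal strings and the leaf $A$ has depth $h>1/\mu$. The constants below depend on these choices, but not on $n$.

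Let $\ell$ be least with $\omega^{(q+1)\ell}\le n^{-1-\kappa}$, and apply Lemma 5. Note that $\ell$ is of order $\ln n$. The *pool* is the set of strings $x_0\,z(w_0,\dots,w_q)\,x_1$, which we identify with $U^{q+1}$. Its size $\Pi$ and its members $x$ satisfy

$$\Pi\ge n^{s(1+\kappa)},\qquad P(x)\ge c_1n^{-1-\kappa}$$

for a constant $c_1>0$. It follows that $|U|\ge n^{s/3}$ and $\Pi=O(n^{1+\kappa})$.

**2. Properties of the sample.** Call a string of the pool *rare* if $P(x)\le n^{-1-\kappa+\zeta}$. By (2) with exponent $s'$, and by (13), at least half of the pool is rare when $n$ is large. Let $E$ be the set of rare strings which occur among $X_1,\dots,X_n$.

A *fiber* is a subset of $U^{q+1}$ obtained by fixing at most $q$ coordinates, possibly none. Put

$$\delta_-=n^{-\kappa-\zeta},\qquad\delta_+=n^{-\kappa+2\zeta}.$$

We claim that with probability one, for all large $n$,

$$|E|\ge\delta_-\Pi,\qquad|E\cap\Phi|\le\delta_+|\Phi|\ \text{ for every fiber }\Phi. \tag{14}$$

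As long as fewer than $\Pi/4$ rare strings have appeared, the next draw is a new rare string with probability at least $c_1\Pi n^{-1-\kappa}/4$. So $|E|$ stochastically dominates the minimum of $\Pi/4$ and a binomial variable with mean $c_1\Pi n^{-\kappa}/4$. This mean grows at least as a positive power of $n$. Chernoff's bound gives the first inequality, with failure probability $\exp(-n^{\Omega(1)})$.

The number of draws which fall on rare strings of $\Phi$ is binomial, with mean at most $n^{-\zeta}\delta_+|\Phi|$. For large $n$ it exceeds $\delta_+|\Phi|$ with probability at most $2^{-\delta_+|\Phi|}$. Here $\delta_+|\Phi|\ge n^{s/3-\kappa}$, and there are at most $8\Pi$ fibers. The claim now follows from the Borel–Cantelli lemma. For the rest of the proof, fix a sample which satisfies (14).

**3. The lists.** Put $M=\lceil n^\mu\rceil$ and $\Delta=\lceil\ln^2n\rceil$. For each $k\in\{0,\dots,q\}$ and $i\in\{1,\dots,M\}$, choose a list

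$$w^k_{i,1},\dots,w^k_{i,t}$$

of elements of $U$. All entries are independent and uniform.

A *link* is a tuple $I=(i_0,\dots,i_q)$ of indices. For $1\le j\le t$, its $j$th string is the member $(w^0_{i_0,j},\dots,w^q_{i_q,j})$ of the pool. A link is *good* if all its $t$ strings lie in $E$. It is *clean* if it is good, its strings are distinct, and it shares no string with another good link.

By (14), a given link $I$ is good with probability at least $\delta_-^t$. Given that it is good, its strings are independent and uniform on $E$. So two of them coincide with probability at most $t^2/|E|=o(1)$.

Now condition on the entries of the lists used by $I$. Let $I'$ differ from $I$ in exactly $b\ge1$ places. The strings of $I'$ are then independent, and each is uniform on a fiber of size $|U|^b$. By (14), the probability that $I'$ is good and shares a string with $I$ is at most $t^2|U|^{-b}\delta_+^{t-1}$.

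There are at most seven choices for the set of places, and at most $M^b$ links for each set. So the probability that some such $I'$ exists is at most

$$7t^2\,\delta_+^{t-1}\max\big(1,\,M^{q+1}/\Pi\big).$$

This tends to zero. Indeed $\delta_+\to0$, and since $q\mu=t(\kappa+2\zeta)$, (13) gives

$$(q+1)\mu-(t-1)(\kappa-2\zeta)=\mu+\kappa+(4t-2)\zeta<s.$$

Hence for large $n$ the expected number of clean links is at least

$$\tfrac12M^{q+1}\delta_-^t\ge\tfrac12Mn^{1/t}\ge2M\Delta.$$

Fix lists which have at least $2M\Delta$ clean links. Group these links into *bundles*, each consisting of $\Delta$ links with the same first index $i_0$. Fewer than $\Delta$ links are left over for each $i_0$, so there are at least $M$ bundles. Keep exactly $M$ of them. They contain $m=M\Delta$ links, whose $tm$ strings are distinct members of $E$.

**4. The grammar.** A new nonterminal can be made to choose uniformly from a list of terminal strings, or of forms $\alpha B\alpha'$. It has one production for each entry. That production emits one letter and enters a private chain of new nonterminals, which emits the remaining letters one at a time. This uses only linear productions, and only regular ones if each $\alpha'$ is empty.

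We add the following nonterminals to $G_0$. The productions of each have equal probabilities.

(a) For $1\le k\le q$ and $1\le i\le M$, the nonterminal $Y^k_i$ chooses among the $t$ strings $\beta_k(w^k_{i,j})$. If $q=1$, the common letter $a_0$ of Lemma 5(iii) is first removed from these strings.

(b) Each bundle $\mathcal B$ has a nonterminal $H_{\mathcal B}$, with one production for each of its links. If $q=2$, this production is $H_{\mathcal B}\to Y^1_{i_1}Y^2_{i_2}$. If $q=1$, it is $H_{\mathcal B}\to a_0Y^1_{i_1}$ or $H_{\mathcal B}\to Y^1_{i_1}a_0$, according to the position of the removed letter.

(c) A nonterminal $H$ chooses among the $Mt$ forms $\alpha(w^0_{i_0,j})\,H_{\mathcal B}\,\alpha'(w^0_{i_0,j})$, where $i_0$ is the first index of $\mathcal B$ and $1\le j\le t$.

If $x_0zx_1$ is one of our $tm$ strings, then $H$ derives $z$ with probability at least

$$\frac1{Mt}\cdot\frac1\Delta\cdot\frac1{t^q}=\frac1{mt^{q+1}}.$$

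It remains to enter $H$ with probability about $m/n$, without using large denominators. Put $d=\lceil(n/m)^{1/h}\rceil$. For large $n$ we have $m\le n/2$, so $d\ge2$ and

$$2^{-h}m/n\le d^{-h}\le m/n.$$

Let $B_0=A_1,B_1,\dots,B_h=A$ be the labels on the path to the leaf $A$ in the partial tree of step 1. Introduce new nonterminals $B'_0,\dots,B'_{h-1}$, and put $B'_h=H$.

For $i<h$, give $B'_i$ the productions and probabilities of $B_i$, with one change. The production used on the path gives up a fraction $1/d$ of its probability to a copy of itself, in which the occurrence of $B_{i+1}$ on the path is replaced by $B'_{i+1}$. Make $B'_0$ the start symbol, renaming as needed. This completes $G_n$, which belongs to the class.

**5. Size and gain.** Each nonterminal in (a)–(c), including those in the chains, has index equal to its number of productions. Part (b) contributes $m$ to the size. Parts (a) and (c) contribute $O(M\ln n)=o(m)$. The rest contributes $O(1)$ productions and, in the rational case, complexity $O(d)=O(n^{1/h})=o(m)$. So for either choice of size,

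$$m\le\sigma(G_n)\le(1+o(1))m.$$

A derivation in $G_n$ can be simulated by a derivation in $G_0$ together with $h$ independent coins, each with success probability $1/d$. The two outputs agree unless all the coins succeed. Hence, for every string $x$,

$$P(x\mid G_n)\ge(1-d^{-h})P(x)\ge(1-m/n)P(x). \tag{15}$$

Let $c_2$ be the probability of the partial tree of step 1. Each of our $tm$ strings is rare, and so satisfies

$$P(x\mid G_n)\ge\frac{c_2d^{-h}}{mt^{q+1}}\ge\frac{c_3}n\ge c_3\,n^{\kappa-\zeta}P(x) \tag{16}$$

for a constant $c_3>0$. Use (16) for one occurrence in the sample of each of these strings, and (15) for all other draws. Since $\ln(1-m/n)\ge-2m/n$, we obtain

$$g_n(G_n)\ge tm\big((\kappa-\zeta)\ln n+\ln c_3\big)-2m=m\big((q\mu-3/t)\ln n-O(1)\big).$$

As $3/t<a$, this proves the theorem. ∎

Theorems 2 and 3 together give the threshold.

THEOREM 4. *Let the language of the source have exponential growth. With probability one, $\ln T_n/\ln n\to\theta$, and the following hold for every sequence of prices with $\inf_n\lambda_n>0$ and $\lambda_n=o(n)$.*

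(i) *If $\liminf\lambda_n/\ln n>r\theta$, the prices identify the source.*

(ii) *If $\limsup\lambda_n/\ln n<q\theta$, then for all large $n$ no best grammar generates $P$. Moreover, both the size and the number of productions of every best grammar are $n^{\theta+o(1)}$.*

*Thus the critical price is $\theta\ln n$ in the regular and linear classes. In the binary class it is $2\theta\ln n$ for regular sources and for fully expansive sources.*

*Proof.* We work on the event that Lemma 1, Corollary 1 and Theorem 2 hold, and that the construction of Theorem 3 succeeds for all rational $\mu$ and $a$. That construction finds at least $n^\mu$ distinct strings in the sample. Together with Lemma 1, this gives $\ln T_n/\ln n\to\theta$. Part (i) now follows from Theorem 2.

For (ii), take a rational $\mu<\theta$ close to $\theta$ and a rational $a>0$ such that eventually $\lambda_n\le(q\mu-2a)\ln n$. A best grammar $\hat G$ does at least as well as the grammar $G_n$ of Theorem 3. So

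$$g_n(\hat G)-\lambda_n\sigma(\hat G)\ge a\,n^\mu\ln n>0.$$

In particular $g_n(\hat G)>0$, so $\hat G$ does not generate $P$.

By (11), eventually $g_n(\hat G)\le3|\hat G|\ln n$. Hence $|\hat G|\ge an^\mu/3$. On the other hand, by (3) and Lemma 1,

$$|\hat G|\le\sigma(\hat G)\le\Gamma_n/\lambda_n\le n^{\theta+o(1)}.$$

Since $\mu$ may be taken arbitrarily close to $\theta$, the proof is complete. ∎

We can now describe the solutions of the free inference problem on large samples.

COROLLARY 3. *Let the source be a regular grammar with rational probabilities whose language has exponential growth. With probability one, the best grammars in the sense of Van der Mude and Walker have complexity $n^{\theta+o(1)}$. Their distributions tend to $P$, but from some point on none of them generates $P$. The same holds if $2^{-C(G)}$ is replaced by $b^{-C(G)}$ for any fixed $b>1$.*

*Proof.* Apply Theorem 4(ii) with $\lambda_n=\ln b$, and Lemma 3. ∎

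*Remark.* For these sources, Lemma 1 and Theorem 3 show that $\Gamma_n=n^{\theta+o(1)}$. So the critical price is, to first order, the logarithm of the search limit of the source.

Theorem 3 also shows that Horning's normalization is essentially necessary here. Let $0<\delta<1$. The weights $\exp(-(1+\delta)C(G)\ln C(G))$ have a finite sum over regular grammars, counted up to renaming. With $1-\delta$ in place of $1+\delta$, the grammars $G_n$ are eventually preferred to every grammar which generates $P$.

EXAMPLE 2. For the source of Example 1, the critical price is about $0.631\ln n$ in the regular class. So the price $\frac12\ln n$ selects grammars with roughly $n^{0.63}$ productions, although six suffice. Charging only for free parameters does not help, since that makes the grammars $G_n$ cheaper still. In the binary class the critical price is about $1.262\ln n$, so even the price $\ln n$ fails. ∎

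EXAMPLE 3. Let the source have the productions $A_1\to aA_1$ and $A_1\to bA_1$, each with probability $1/10$, and $A_1\to a$ and $A_1\to b$, each with probability $4/10$. Then $\theta=\ln2/\ln10\approx0.301$. The price $\frac12\ln n$ per production identifies this source among regular grammars. It fails once binary context-free grammars are admitted as candidates. ∎

## 5. CONCLUSIONS

For regular and linear sources of exponential growth, the least price of a production which leads to identification is, to first order, the logarithm of the number of distinct strings in the sample. To that order, the price pays entirely for the freedom to choose the productions. Fitting their probabilities adds only a term of order $\ln\ln n$ per production, however ambiguous the grammar may be.

Three cases remain open. First, we have not described all prices at the threshold itself, where Theorem 2 gives only a sufficient condition. Second, for binary sources which are neither regular nor fully expansive, our bounds differ by a factor of two. A source of palindromes is a natural test case. Third, when $\theta=0$, Theorem 2 supplies a sufficient price which is $o(\ln n)$, but we have not determined which of these sources are identified at a constant price.

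Two limits of the method should also be noted. The proof of Theorem 1 uses polynomials of degree $O(\ln n)$, and so relies on the data consisting of many short independent strings. It does not give an iterated logarithm bound for a hidden Markov model observed along one long sequence. Also, our results concern the grammars which a criterion selects, and give no efficient way of finding them. The price in Theorem 2 is, however, a single number computed from the data. A search procedure for the free inference problem can use it by changing only the score and the corresponding search limit.
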